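# Decomposition Techniques for Logistic Multilayer Perceptrons: Convergence Without Step Safeguards for Almost All Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study block decomposition methods for the least-squares training of multilayer perceptrons (MLPs) with logistic hidden units, one linear output, and quadratic regularization of all weights. For one hidden layer, Grippo, Manno, and Sciandrone proved that limit points are stationary when the blocks are selected in an essentially cyclic order and a safeguard forces the steps in the hidden weights to zero. We show that, for logistic networks of any depth, both requirements can be dropped when the target vector lies outside a closed set of measure zero, and that the whole sequence then converges to a stationary point. We assume that every block is selected infinitely often, that each update acts within one layer and does not increase the error, and that the gradient with respect to the updated weights tends to zero both before and after the update. We also assume that the entire output layer is recomputed infinitely often, with boundedly many partial output updates in between. The result covers the exact Gauss–Seidel method, however ties are broken. For the exceptional targets, the number of limit points is finite. Two examples show that neither the exceptional set nor a restriction on the activation can be avoided under these assumptions.**

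***Index Terms*— Decomposition techniques, Gauss–Seidel method, global convergence, multilayer perceptrons (MLPs), Powell's cycling.**

## I. Introduction

Training an MLP on a given data set amounts to minimizing a nonconvex error function $E(\lambda,w)$, where $\lambda$ collects the output weights and $w$ the hidden weights. The problem in $\lambda$ alone is a linear least-squares problem, and the problem associated with a single hidden unit is small. It is therefore natural to update a few blocks of weights at a time.

Grippo, Manno, and Sciandrone [1] analyzed a general model of this kind, called DAM, for networks with one hidden layer and a continuously differentiable activation. Their main theorem [1, Proposition 1] states that every limit point of the iterates is stationary. Besides descent and asymptotic stationarity in the updated blocks, it has two structural hypotheses:

1. every block is selected within a fixed number of consecutive iterations (*essentially cyclic rule*);
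2. the steps $w^{k+1}-w^k$ tend to zero (*safeguard*).

The safeguard answers a classical difficulty. With three or more blocks, even exact block minimization may approach a cycle of nonstationary points [2]. To prevent this, the algorithm of [1] rejects the point returned by the inner solver when its displacement is large compared with the decrease of the error. The extension to deep networks by Palagi and Seccia [5] retains such a test. So does the general method of Birgin and Martínez [6], even for global block minimizers.

In this paper, we prove that both hypotheses can be dispensed with for logistic networks of any depth. The target vector must avoid a closed set of measure zero, while the nonzero inputs, the widths, and the positive regularization parameters are arbitrary. The conclusion is also stronger than in [1], since the whole sequence converges. We use no proximal term, no decrease proportional to the step, and no uniqueness of block minimizers. We do require that each update acts within one layer, that the subproblems are solved to asymptotic stationarity, and that complete updates of the output layer recur (Conditions 1–4 below). To our knowledge, this is the first convergence theorem for unsafeguarded block minimization of this error function with an arbitrary number of nonconvex blocks.

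If the safeguard is kept, our argument gives convergence of the whole sequence for every target vector, without the essentially cyclic rule and without complete output updates. Thus our theorem contains that of [1] for the logistic activation, which is the one used in the experiments of [1] and [5]. It does not replace that theorem for other activations.

The proof draws on several known ideas. Passing to limit points of equal value linked by block updates is standard for the Gauss–Seidel method [3], [4]. Induction on the number of active blocks is familiar from unrestricted products of projections [17]. Counting transcendence degrees by Ax's theorem [14] is a usual technique for exponential equations [15], and the complex poles of sigmoids have been used to identify networks from their outputs [16]. The new step is to apply the last two tools to an entire limit cycle of the algorithm, and to show that a cycle cannot persist on an open set of targets.

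Section II fixes the notation and states the external results we need. Section III reviews earlier convergence theory and describes limit cycles. The main theorem is stated in Section IV and applied to an unsafeguarded algorithm in Section V. Section VI gives two examples, and Section VII concludes. Appendixes A and B contain the proof of the main theorem.

## II. Notation and Preliminary Background

The training set consists of $P$ pairs $(x^p,y^p)$, with $x^p\in R^n$, $x^p\ne0$, and $y^p\in R$. We call $y=(y^1,\dots,y^P)^T$ the *target vector*. Except in Example 2, the activation is

$$g(\sigma)=1/(1+e^{-\sigma}),\qquad g'=g(1-g)>0,$$

and it acts entrywise on matrices.

The network has $D\ge1$ hidden layers. Unit $j$ of layer $\ell$ has a vector $w_{\ell j}$ of incoming weights, and

$$s_0^p=x^p,\qquad u_{\ell j}^p=w_{\ell j}^Ts_{\ell-1}^p,\qquad (s_\ell^p)_j=g(u_{\ell j}^p). \tag{1}$$

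Thresholds may be included by appending a component $-1$ to $x^p$ and to $s_\ell^p$ for $\ell<D$. Let $u_\ell$ be the matrix with entries $u_{\ell j}^p$ and rows indexed by $p$. Set $H(w)=g(u_D)$ and $r=H(w)\lambda-y$. For fixed $\tau_\lambda,\tau_w>0$, the error function is

$$E(\lambda,w)=\tfrac12\|r\|^2+\tfrac{\tau_\lambda}{2}\|\lambda\|^2+\tfrac{\tau_w}{2}\|w\|^2. \tag{2}$$

For $D=1$ this is the function of [1]. It has compact level sets and is strongly convex in $\lambda$. Its partial gradients are

$$\nabla_\lambda E=H(w)^Tr+\tau_\lambda\lambda,\qquad \nabla_{w_{\ell j}}E=\sum_{p=1}^P\delta_{\ell j}^p\,s_{\ell-1}^p+\tau_ww_{\ell j}, \tag{3}$$

where

$$\delta_{Dj}^p=r_p\lambda_j\,g'(u_{Dj}^p),\qquad \delta_{\ell-1,j}^p=g'(u_{\ell-1,j}^p)\sum_i\delta_{\ell i}^p\,(w_{\ell i})_j. \tag{4}$$

The *blocks* of $z=(\lambda,w)$ are the scalars $\lambda_j$ (*output blocks*) and the vectors $w_{\ell j}$ (*hidden blocks*). The set of all output blocks is denoted by $\mathcal O$. A *working set* $I$ is either a subset of $\mathcal O$ or a set of hidden blocks of one layer. We write $\nabla_IE$ for the corresponding partial gradient, taken to be zero if $I=\emptyset$.

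We use two external results. The first is the following case of Ax's theorem [14, Theorem 3].

*Ax's theorem:* Let $v_1,\dots,v_d$ be real analytic functions on an open ball, and suppose that no nontrivial rational linear combination of them is constant. Let $\varrho$ be the rank of their Jacobian matrix over the field of quotients of analytic functions. Then $R(v_1,\dots,v_d,e^{v_1},\dots,e^{v_d})$ has transcendence degree at least $d+\varrho$ over $R$.

The second concerns *definable* sets, meaning those definable in the real field with restricted analytic functions and the exponential. They include all sets obtained from equations and inequalities in $E$ and $\nabla E$ by Boolean operations and projections. This structure is o-minimal and admits analytic cell decomposition [18], which has the following standard consequences (see also [19]).

- **D1.** A definable set is a finite union of analytic submanifolds. If it is infinite, it contains a nonconstant analytic arc. If it has empty interior, its closure is definable and has empty interior.
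- **D2.** In a definable family of finite sets, the cardinalities are uniformly bounded.
- **D3.** If a coordinate projection of a definable set has nonempty interior, then it has an analytic section over some open ball.

## III. Decomposition Methods and Their Limit Cycles

For the exact Gauss–Seidel method, stationarity of limit points is known for two blocks, under generalized convexity, and when all blocks but two have unique minimizers [3], [4]. The subproblems in the hidden blocks of (2) are nonconvex and may have several minimizers. Convergence of the whole sequence is a further difficulty, and it can fail even for smooth convex functions with unique block minimizers [11].

Whole-sequence results based on the Kurdyka–Łojasiewicz inequality are available for proximal and prox-linear updates. They cover essentially cyclic rules [7], [9], lifted formulations of network training [8], and, almost surely, randomized rules without mandatory sweeps [10]. In all of them a sufficient decrease property forces the steps to zero.

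There are also results on the stationary points of training errors, for generic data [12] and for generic weight-by-weight penalties [13]. Information on stationary points alone does not exclude cycling, because the points of a cycle need not be stationary. The objects we must control are the following.

*Definition 1:* A *chain* of length $m\ge0$ consists of points $z(0),\dots,z(m)$ and working sets $I_1,\dots,I_m$ such that, for $t=1,\dots,m$, the points $z(t-1)$ and $z(t)$ agree outside $I_t$ and

$$E(z(t-1))=E(z(t)),\qquad \nabla_{I_t}E(z(t-1))=\nabla_{I_t}E(z(t))=0. \tag{5}$$

Its *support* is $I_1\cup\dots\cup I_m$. The chain is:

- *full* if its support contains every block;
- *regular* if each $I_t$ containing an output block equals $\mathcal O$;
- *constant* if all its points coincide.

By strict convexity, $\lambda$ does not vary along a chain. The point of a constant full chain is stationary. We shall prove that, under the conditions of the next section, any two limit points of the algorithm are joined by a full regular chain of bounded length, and that such chains are constant for almost all $y$.

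## IV. Algorithm Model and Main Result

The following model is that of [1], written for any depth.

**Algorithm 1 (DAM).** Choose $(\lambda^0,w^0)$. For $k=0,1,\dots$, select a working set $J^k$ of output blocks and a working set $L^k$ of hidden blocks. Either may be empty.

- **Step 1.** Obtain $\lambda^{k+1}$ from $\lambda^k$ by changing only the blocks in $J^k$.
- **Step 2.** Obtain $w^{k+1}$ from $w^k$ by changing only the blocks in $L^k$.

Our first condition replaces the essentially cyclic rule. It places no bound on the waiting time of a block.

*Condition 1:* Every block belongs to $J^k\cup L^k$ for infinitely many $k$. ■

The second is Condition 2 of [1].

*Condition 2:* We have $E(\lambda^{k+1},w^k)\le E(\lambda^k,w^k)$ for all $k$, and $\nabla_{J^k}E(\lambda^{k+1},w^k)\to0$. ■

*Condition 3:* We have $E(\lambda^{k+1},w^{k+1})\le E(\lambda^{k+1},w^k)$ for all $k$, and

$$\nabla_{L^k}E(\lambda^{k+1},w^k)\to0, \tag{6}$$

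$$\nabla_{L^k}E(\lambda^{k+1},w^{k+1})\to0. \tag{7}$$

■

In place of (7), Condition 3 of [1] imposes the safeguard

$$\|w^{k+1}-w^k\|\to0. \tag{8}$$

Since $\nabla E$ is uniformly continuous on level sets, (6) and (8) imply (7). Our Condition 3 is thus weaker, and it places no explicit restriction on the step.

The last condition is needed only in the absence of (8). It holds for the two-block scheme, the unit-by-unit scheme, and Algorithm DEC of [1].

*Condition 4:* We have $J^k=\mathcal O$ for infinitely many $k$. There is an integer $M$ such that at most $M$ iterations with $J^k\neq\emptyset$ occur between two consecutive iterations with $J^k=\mathcal O$. ■

The following is our main result. It is proved in Appendixes A and B.

*Proposition 1:* Fix a logistic network, nonzero inputs $x^1,\dots,x^P$, and $\tau_\lambda,\tau_w>0$. There is a closed set $Y\subset R^P$, which is a finite union of analytic submanifolds of dimension less than $P$, such that every infinite sequence generated by DAM under Conditions 1–3 has the following properties.

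1. If Condition 4 holds and $y\notin Y$, then $\{(\lambda^k,w^k)\}$ converges to a stationary point of $E$. In particular, (8) holds automatically.
2. If Condition 4 holds, then, for every $y$, the sequence $\{\lambda^k\}$ converges and $\{w^k\}$ has finitely many limit points.
3. If (8) holds, then, for every $y$, the sequence $\{(\lambda^k,w^k)\}$ converges to a stationary point of $E$. ■

The set $Y$ does not depend on the starting point, the order of the blocks, or the inner solvers. Targets whose joint distribution has a density avoid it with probability one. Prescribed targets, such as class labels, may belong to $Y$, in which case assertions 2) and 3) still apply.

## V. A Decomposition Algorithm Without Safeguard

We now modify Algorithm DEC of [1]. The test on the displacement, which is inequality (26) there, is removed. Instead, the inner solver must meet a gradient tolerance that tends to zero.

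**Algorithm 2.** Choose $(\lambda^0,w^0)$, positive tolerances $\varepsilon_k\to0$, and parameters $a>0$ and $\gamma,\theta\in(0,1)$. At iteration $k$, select $J^k$ and $L^k$ as in DAM.

- **Step A.** Changing only the blocks in $J^k$, compute $\lambda^{k+1}$ with $E(\lambda^{k+1},w^k)\le E(\lambda^k,w^k)$ and $\|\nabla_{J^k}E(\lambda^{k+1},w^k)\|\le\varepsilon_k$.
- **Step B.** Let $d^k$ be $-\nabla_{L^k}E(\lambda^{k+1},w^k)$, extended by zero to the other hidden blocks. If $\|d^k\|\le\varepsilon_k$, it is permitted to set $w^{k+1}=w^k$. If this is not done, let $\alpha^k$ be the largest $\alpha\in\{a,a\theta,a\theta^2,\dots\}$ satisfying Armijo's condition
$$E(\lambda^{k+1},w^k+\alpha d^k)\le E(\lambda^{k+1},w^k)-\gamma\alpha\|d^k\|^2.$$
Then accept any $w^{k+1}$ that agrees with $w^k$ outside $L^k$ and satisfies
$$E(\lambda^{k+1},w^{k+1})\le E(\lambda^{k+1},w^k+\alpha^kd^k),\qquad \|\nabla_{L^k}E(\lambda^{k+1},w^{k+1})\|\le\varepsilon_k. \tag{9}$$

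Finitely many steepest descent steps with Armijo's rule produce a point satisfying (9). Every global minimizer over the blocks in $L^k$ also satisfies (9), however far it is from $w^k$.

*Proposition 2:* In the setting of Proposition 1, let $y\notin Y$ and let the working sets satisfy Conditions 1 and 4. Then the sequence generated by Algorithm 2 converges to a stationary point of $E$.

In particular, this holds for the exact Gauss–Seidel method that treats $\lambda$ as one group and partitions each hidden layer into groups of units. The groups may be visited in any order in which each recurs infinitely often, and any global minimizer may be chosen at each step.

*Proof:* Condition 2, the descent inequality of Condition 3, and (7) follow from the instructions. It remains to prove (6).

The iterates lie in a compact level set, so all trial points of the line searches lie in a fixed ball. Let $\Lambda$ be a Lipschitz constant of $\nabla E$ on this ball. Every $\alpha\le\min\{a,2(1-\gamma)/\Lambda\}$ satisfies Armijo's condition, and hence

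$$\alpha^k\ge\bar\alpha=\min\{a,\,2\theta(1-\gamma)/\Lambda\}.$$

At each iteration, either $\|d^k\|\le\varepsilon_k$ or

$$\gamma\bar\alpha\|d^k\|^2\le E(\lambda^{k+1},w^k)-E(\lambda^{k+1},w^{k+1}).$$

The right-hand side tends to zero because the error is nonincreasing and nonnegative. Thus (6) holds, and Proposition 1 applies. ■

## VI. Examples

Both examples have one hidden unit and a scalar input. In each we find $\lambda$, $w$, $w'$ such that $(\lambda,w)$ is stationary and

$$E(\lambda,w')=E(\lambda,w),\qquad \partial_wE(\lambda,w')=0,\qquad \partial_\lambda E(\lambda,w')\ne0. \tag{10}$$

Keep $\lambda$ fixed, let the hidden weight alternate between $w$ and $w'$, and select the output block only when the current hidden weight is $w$. This sequence satisfies Conditions 1–4 and has a nonstationary limit point. The examples concern DAM, and we do not claim that $w$ and $w'$ are global block minimizers.

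### A. The Exceptional Set Can Be Nonempty

*Example 1:* The functions $g(x)$, $g(2x)$, $xg'(x)$, and $xg'(2x)$ are linearly independent, as one sees from their poles first at $x=\mathrm i\pi/2$ and then at $x=\mathrm i\pi$. Choose nonzero inputs $x^1,\dots,x^4$ at which the $4\times4$ matrix of their values is nonsingular.

Let $w=1$, $w'=2$, and $\lambda>0$. The two stationarity equations at $(\lambda,1)$ and the two equalities in (10) form a nonsingular linear system in $y\in R^4$. Let $y$ be its solution. The identity

$$E=\lambda\,\partial_\lambda E-\tfrac12\lambda^2\big(\|H(w)\|^2+\tau_\lambda\big)+\tfrac12\|y\|^2+\tfrac12\tau_ww^2$$

gives

$$\lambda\,\partial_\lambda E(\lambda,2)=\tfrac12\lambda^2\big(\|H(2)\|^2-\|H(1)\|^2\big)-\tfrac32\tau_w.$$

This is negative for small $\lambda$, so (10) holds.

### B. Smoothness of the Activation Is Not Sufficient

*Example 2:* Let $P=1$, $x^1=1$, and $\tau_\lambda=\tau_w=1$. Put $\psi(\sigma)=-\sqrt{1+\sigma^2-\sigma^4}$, so that $\psi(1)=-1$ and $\psi'(1)=1$. There is a $C^\infty$ activation $g$ such that, for $\sigma$ near $1$,

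$$g(\sigma)=\sigma,\qquad g(\psi(\sigma))=2\sigma+1/\sigma.$$

Take $y=1+\sigma^2$, $\lambda=w=\sigma$, and $w'=\psi(\sigma)$. At $(\lambda,w)$ the residual is $-1$, the gradient vanishes, and $E=\frac12+\sigma^2$. At $(\lambda,w')$ the residual is $\sigma^2$, the value of $E$ is the same, and

$$\psi'\,\partial_wE=\sigma^3(2-\sigma^{-2})+\psi\psi'=0,\qquad \partial_\lambda E=2\sigma^3+2\sigma\ne0.$$

Hence (10) holds on an open interval of targets, and assertion 1) of Proposition 1 fails for this activation.

## VII. Conclusion

For regularized logistic networks of any depth and almost all targets, Conditions 1–4 ensure that a decomposition method converges to a single stationary point. Neither a safeguard on the steps nor an essentially cyclic order is needed. In particular, the exact Gauss–Seidel method over the output layer and the hidden units cannot cycle for these targets.

The result is qualitative: it gives no rate, no guarantee that the limit is a minimizer, and no practical test for membership in $Y$. We do not know whether (7) or Condition 4 can be omitted from assertion 1) of Proposition 1.

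## Appendix A

Here we establish two properties of chains, Lemmas 2 and 4. A quantity evaluated at $z(t)$ carries the argument $t$.

Let $b=(\ell,j)$ be a hidden block in the support of a chain. Divide $\{0,\dots,m\}$ into intervals by cutting between $t-1$ and $t$ whenever $b\in I_t$. There is at least one cut, so each interval has an endpoint adjacent to a cut. Select one such endpoint in each interval, and let $t_b$ be the one selected in the interval containing $t$. This choice depends only on the working sets.

The block $b$ is constant on each interval, and its partial gradient vanishes at $z(t_b)$. By (3),

$$w_b(t)=w_b(t_b)=-\frac1{\tau_w}\sum_{q=1}^P\delta_b^q(t_b)\,s_{\ell-1}^q(t_b). \tag{11}$$

This is where stationarity on both sides of an update is used.

We first draw two consequences from Ax's theorem.

*Lemma 1:* Let $u=(u_i)$ be a finite family of real analytic functions on an open ball $\Omega$, and let $K$ be the field generated over $R$ by the functions $e^{u_i}$.

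1. If every $u_i$ belongs to $K$, then every $u_i$ is constant.
2. Suppose that $\Omega\subset R^P$ has coordinates $y$, and that every $u_i$ is a polynomial in $y$ with coefficients in $K$ and no constant term. Then $y^1,\dots,y^P$ are algebraically independent over $K$. Moreover, if a real polynomial $Q$ satisfies $Q(e^u)=0$ on $\Omega$, then $Q(e^{\rho u(y)})=0$ for every $y\in\Omega$ and every complex $\rho$.

*Proof:* Take a maximal subfamily of $u$ that is linearly independent over the rationals modulo constants. Dividing its members by a suitable positive integer, we obtain $v_1,\dots,v_d$ such that

$$u_i=c_i+\sum_{l=1}^da_{il}v_l,$$

with $a_{il}$ integer and $c_i$ real. Thus $K\subseteq K'=R(e^{v_1},\dots,e^{v_d})$. Let $\varrho$ be the rank of the Jacobian of $v$.

In case 1), we have $R(v,e^v)=K'$, whose transcendence degree is at most $d$. Ax's theorem gives $\varrho=0$. Hence $d=0$, and the $u_i$ are constant.

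In case 2), consider the derivations $\sum_pf_p\,\partial/\partial y^p$ that annihilate $v$, where the $f_p$ are quotients of analytic functions. They form a space of dimension $P-\varrho$ and annihilate the field $R(v,e^v)$. By Gaussian elimination, there are a set $\Pi$ of $P-\varrho$ indices and derivations $\Delta_p$ in this space, $p\in\Pi$, with $\Delta_py^p=1$ and $\Delta_py^q=0$ for $q\in\Pi\setminus\{p\}$. It follows that the $y^p$, $p\in\Pi$, are algebraically independent over $R(v,e^v)$. Indeed, applying a suitable $\Delta_p$ to a nontrivial relation of least degree would give one of lower degree.

By Ax's theorem, $R(y,v,e^v)$ therefore has transcendence degree at least $(d+\varrho)+(P-\varrho)=d+P$. Since $v_l\in K[y]$, this field is generated by the $d+P$ elements $e^{v_l}$ and $y^p$. These elements must be algebraically independent over $R$, which proves the first claim.

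Now $c_i=u_i-\sum_la_{il}v_l$ is a polynomial in $y$ over $K$ with no constant term, so $c_i=0$. Consequently, $Q(e^u)$ is a real Laurent polynomial in the independent elements $e^{v_l}$. If it vanishes on $\Omega$, all its coefficients vanish. Evaluating it at the numbers $e^{\rho v_l(y)}$ proves the second claim. ■

*Lemma 2:* For every $m$ there is an integer $\nu(m)$ with the following property. Given any $y$, any set $S$ of blocks, and any values of the blocks outside $S$, at most $\nu(m)$ points lie on regular or constant chains of length at most $m$ that have support $S$ and take these values outside $S$.

*Proof:* There are finitely many lists of at most $m$ working sets, so we may fix one. The regular chains and the constant chains with this list form two definable families, parametrized by $y$ and the values outside $S$. By D2, it suffices to show that each member of these families is finite.

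If one is infinite, D1 gives a nonconstant analytic arc of chains, along which $y$ and the blocks outside $S$ are fixed. Let $K$ be the field generated over $R$ by the exponentials of all the functions $u_{\ell j}^p(t)$ on this arc. It contains the components of $s_\ell^p(t)$ and the functions $g'(u_{\ell j}^p(t))$.

Let $J=S\cap\mathcal O$, and let $\bar J$ be its complement in $\mathcal O$. Since the chains are regular or constant, there is an index $t_0$ with $\nabla_JE(z(t_0))=0$. Splitting the columns of $H=H(w(t_0))$ accordingly, we get

$$(H_J^TH_J+\tau_\lambda I)\lambda_J=H_J^T(y-H_{\bar J}\lambda_{\bar J}).$$

The matrix on the left is positive definite and $\lambda_{\bar J}$ is fixed. Thus the components of $\lambda$, and hence those of every $r(t)$, belong to $K$.

We now descend through the layers. By (4), all $\delta_{Dj}^p(t)$ belong to $K$. Suppose that all $\delta_{\ell j}^p(t)$ belong to $K$. Each $w_{\ell j}(t)$ is either fixed or given by (11), so its components belong to $K$. If $\ell\geq2$, (4) then places all $\delta_{\ell-1,j}^p(t)$ in $K$.

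Hence all weights belong to $K$, and by (1) so do all $u_{\ell j}^p(t)$. Lemma 1 gives $K=R$. The arc is then constant, a contradiction. ■

The next lemma uses the poles of $g$. They are the odd multiples of $\mathrm i\pi$, and each is simple with residue one.

*Lemma 3:* Let $A$ and $A'$ be real matrices of the same size, and suppose that no entry of $A$ is zero. Define

$$G(\rho)=\big(g(\rho A')-g(\rho A)\big)\,g(\rho A)^T.$$

If $G^TG=\tau_\lambda(G+G^T)$ as meromorphic functions of $\rho$, then $A'=A$.

*Proof:* Suppose that $A'\neq A$. Let $\alpha>0$ be the largest $|A_{pj}|$ over the positions with $A'_{pj}\ne A_{pj}$, and set $\rho_0=\mathrm i\pi/\alpha$. For real $c$, the limit

$$\chi(c)=\lim_{\rho\to\rho_0}(\rho-\rho_0)\,g(\rho c)$$

equals $1/c$ if $c$ is an odd multiple of $\alpha$, and zero otherwise. Hence $C=\lim_{\rho\to\rho_0}(\rho-\rho_0)^2G(\rho)$ is a real matrix. Multiplying the assumed identity by $(\rho-\rho_0)^4$ and taking the limit gives $C^TC=0$, so $C=0$.

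On the other hand,

$$\operatorname{tr}C=\sum_{p,j}\big(\chi(A'_{pj})-\chi(A_{pj})\big)\chi(A_{pj}).$$

A term vanishes if $A'_{pj}=A_{pj}$ or if $|A_{pj}|<\alpha$. In the remaining terms, of which there is at least one, $|A_{pj}|=\alpha$ and $A'_{pj}\ne A_{pj}$. Such a term equals $(1/o-1)/\alpha^2$ if $A'_{pj}=oA_{pj}$ for an odd integer $o\ne1$, and equals $-1/\alpha^2$ otherwise. Therefore $\operatorname{tr}C<0$, a contradiction. ■

*Lemma 4:* Let $Y_m$ be the set of targets for which there is a nonconstant full regular chain of length at most $m$. Then $Y_m$ is definable and has empty interior.

*Proof:* Definability follows from Definition 1. Suppose that $Y_m$ has interior points. By D1 and D3, for some fixed list of working sets there are nonconstant full regular chains depending analytically on $y$ in a ball $\Omega$. Let $K$ be generated over $R$ by the exponentials of all the functions $u_{\ell j}^p(t)$ on $\Omega$. We shall show that these chains are constant.

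*Step 1 (polynomial structure).* Choose $t_0$ with $\nabla_\lambda E(z(t_0))=0$, and put $H=H(w(t_0))$. Then

$$\lambda=(H^TH+\tau_\lambda I)^{-1}H^Ty.$$

Thus the components of $\lambda$ and $r(t)$ are linear forms in $y$ with coefficients in $K$. By (1), (4), (11), and downward induction on $\ell$, the quantities $\delta_{\ell j}^p(t)$ and $u_{\ell j}^p(t)$ and the components of $w_{\ell j}(t)$ are homogeneous polynomials over $K$ of degree $2^{D-\ell+1}$, possibly zero.

Assertion 2) of Lemma 1 now shows that $K[y]$ is a polynomial ring. Identities between its elements may therefore be separated by degree and evaluated at any $\eta\in K^P$. We denote evaluation by $f\langle\eta\rangle$. It leaves the elements of $K$ unchanged, in particular all activations and their derivatives.

We also obtain the following rule.

> (∗) Let $A=u_\ell(t')$ and $A'=u_\ell(t)$, and suppose that no entry of $A$ vanishes identically on $\Omega$. If $G=(g(A')-g(A))g(A)^T$ satisfies $G^TG=\tau_\lambda(G+G^T)$ on $\Omega$, then $A'=A$ on $\Omega$.

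To see this, multiply the identity by a suitable product of factors $1+e^{u}$, which turns it into real polynomial relations among the exponentials. By Lemma 1, for each fixed $y$ the identity persists when $A$ and $A'$ are multiplied by $\rho$. Lemma 3 gives $A'=A$ on the dense set where no entry of $A$ is zero, and continuity gives it on $\Omega$.

We shall also use the inequality

$$s_\ell^p(t')^Ts_\ell^p(t)>0, \tag{12}$$

which holds for all indices because $g>0$ and $x^p\ne0$.

*Step 2 (last hidden layer).* Every term of $\|w(t)\|^2$ has degree at least four in $y$, and $\lambda$ does not depend on $t$. The part of degree two of the identity $E(z(t))=E(z(t_0))$ therefore gives

$$\|r(t)\|^2=\|r(t_0)\|^2.$$

For $\xi\in K^P$, take $\eta=(HH^T+\tau_\lambda I)\xi$. Setting $G_t=(H(w(t))-H)H^T$, we have

$$\lambda\langle\eta\rangle=H^T\xi,\qquad r(t)\langle\eta\rangle=(G_t-\tau_\lambda I)\xi. \tag{13}$$

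Since $G_{t_0}=0$ and $\xi$ is arbitrary,

$$(G_t-\tau_\lambda I)^T(G_t-\tau_\lambda I)=\tau_\lambda^2I. \tag{14}$$

This is the identity required in (∗) for $A=u_D(t_0)$ and $A'=u_D(t)$.

It remains to check that no entry of $A$ is identically zero. By (13) and (14), the linear forms $r_1(t),\dots,r_P(t)$ are linearly independent over $K$ for each $t$. Each $\lambda_j$ is a nonzero form, because $H$ has positive entries. With $b=(D,j)$ and $t'=(t_0)_b$, formula (11) gives

$$u_{Dj}^p(t_0)=-\frac{\lambda_j}{\tau_w}\sum_{q=1}^Pr_q(t')\,g'(u_{Dj}^q(t'))\,s_{D-1}^q(t')^Ts_{D-1}^p(t_0).$$

In this sum, the coefficient of $r_p(t')$ is nonzero by (12). Hence $u_{Dj}^p(t_0)$ is a nonzero polynomial, and so a nonzero function. Rule (∗) shows that $u_D$ is independent of $t$, and then so is $r$.

*Step 3 (remaining layers).* Let $e_q$ be the $q$th unit vector, and let $\eta^q$ correspond to $\xi=-e_q/\tau_\lambda$ in (13). Then

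$$r\langle\eta^q\rangle=e_q,\qquad \lambda\langle\eta^q\rangle=-s_D^q/\tau_\lambda.$$

By (4), every $\delta_{\ell j}^p(t)$ is divisible by $r_p$, so it vanishes at $\eta^q$ when $p\ne q$. Put $\beta_{\ell j}^q(t)=\delta_{\ell j}^q(t)\langle\eta^q\rangle\in K$. For $b=(\ell,j)$, formula (11) becomes

$$w_b(t)\langle\eta^q\rangle=-\frac1{\tau_w}\,\beta_b^q(t_b)\,s_{\ell-1}^q(t_b). \tag{15}$$

We prove by downward induction on $\ell$ that $u_\ell$ and all $\delta_{\ell j}^p$ are independent of $t$, and that all $\beta_{\ell j}^q$ are negative functions on $\Omega$. For $\ell=D$, this follows from Step 2, (4), and

$$\beta_{Dj}^q=-g(u_{Dj}^q)\,g'(u_{Dj}^q)/\tau_\lambda.$$

Assume the statement for some $\ell\ge2$. By (4) and (15),

$$\beta_{\ell-1,j}^q(t)=-\frac{g'(u_{\ell-1,j}^q(t))}{\tau_w}\sum_i(\beta_{\ell i}^q)^2\,g\big(u_{\ell-1,j}^q(t_{(\ell,i)})\big)<0.$$

Applying (15) to layer $\ell-1$ and using (12), we obtain $u_{\ell-1,j}^q(t)\langle\eta^q\rangle>0$. Thus no entry of any $u_{\ell-1}(t)$ vanishes identically.

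Fix a block $b$ of layer $\ell$. We have $w_b(t)=w_b(t_b)$ and, by the induction hypothesis, $u_b^p(t)=u_b^p(t_b)$. Hence

$$w_b(t)^T\big(s_{\ell-1}^p(t)-s_{\ell-1}^p(t_b)\big)=0.$$

Evaluating at $\eta^q$ and dividing by the nonzero factor in (15) yields

$$s_{\ell-1}^q(t_b)^T\big(s_{\ell-1}^p(t)-s_{\ell-1}^p(t_b)\big)=0\qquad\text{for all }p,q.$$

A threshold component, if present, cancels in the difference. So the matrix $G$ in (∗) is zero for $A=u_{\ell-1}(t_b)$ and $A'=u_{\ell-1}(t)$, and these two matrices coincide.

It follows that $u_{\ell-1}$ is constant on each interval associated with $b$. At a cut, the working set contains $b$ and hence lies in layer $\ell$, so $u_{\ell-1}$ does not change there either. Therefore $u_{\ell-1}$ is independent of $t$. By (11), so are the weights of layer $\ell$, and by (4), so are the $\delta_{\ell-1,j}^p$. This completes the induction.

Finally, (11) and $s_0^p=x^p$ show that the weights of the first layer are independent of $t$ as well. The chains are constant, a contradiction. ■

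## Appendix B

We now pass from chains to the iterates. Since a block may wait arbitrarily long, we must exclude a slow drift of the other blocks in the meantime. The next lemma does this. With $\nu$ as in Lemma 2, define

$$m_0=0,\qquad m_\kappa=(m_{\kappa-1}+1)\,\nu(m_{\kappa-1}+1)+m_{\kappa-1}.$$

*Lemma 5:* Let $\{z^k\}$ be bounded, let $z^k$ and $z^{k+1}$ agree outside a working set $I^k$, and suppose that

$$E(z^{k+1})-E(z^k)\to0,\qquad \nabla_{I^k}E(z^k)\to0,\qquad \nabla_{I^k}E(z^{k+1})\to0. \tag{16}$$

Assume one of the following:

- (a) each $I^k$ containing an output block equals $\mathcal O$;
- (b) $z^{k+1}-z^k\to0$.

Call a chain *admissible* if it is regular in case (a), or constant in case (b). Let $k_h\le k_h'$, with $k_h\to\infty$, $z^{k_h}\to z'$, and $z^{k_h'}\to z''$. Suppose that the union of the sets $I^k$ over $k_h\le k<k_h'$ is the same set $S$ for all $h$. Then there is an admissible chain from $z'$ to $z''$ with support $S$ and length at most $m_{|S|}$.

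*Proof:* We use induction on $\kappa=|S|$. If $\kappa=0$, then $z'=z''$ and a chain of length zero suffices. Let $\kappa\ge1$.

Starting from $k_h$, split $[k_h,k_h')$ into consecutive *sweeps* and a remainder. Each sweep is the shortest interval with its starting index whose working sets cover $S$. The remainder, possibly empty, does not cover $S$. There is at least one sweep.

Consider the admissible chains that have support $S$, have length at most $m_{\kappa-1}+1$, and agree with $z'$ outside $S$. Let $F$ be the set of their points, and let $\mathcal A\subseteq F\times F$ be the set of pairs formed by their first and last points. By Lemma 2, $|F|\le\nu(m_{\kappa-1}+1)$.

Choose a sweep $[i_h,i_h')$ for each of infinitely many $h$. Along a subsequence, the following hold:

- the points $z^{i_h}$, $z^{i_h'-1}$, and $z^{i_h'}$ converge;
- the last working set of the sweep is fixed;
- the union of the preceding working sets of the sweep is a fixed proper subset of $S$.

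The induction hypothesis joins the first two limits by an admissible chain of length at most $m_{\kappa-1}$. By (16), the last two limits form an admissible chain of length one. The concatenation has support $S$. It agrees with $z'$ outside $S$, because those blocks do not change between $k_h$ and $k_h'$. Thus the limit of $(z^{i_h},z^{i_h'})$ belongs to $\mathcal A$.

As the sweeps were chosen arbitrarily, $\mathcal A$ is nonempty and

$$\max\big\{\operatorname{dist}\big((z^i,z^{i'}),\mathcal A\big):\ [i,i')\text{ is a sweep of }[k_h,k_h')\big\}\to0. \tag{17}$$

Let $\bar k_h$ be the end of the last sweep. Pass to a subsequence along which $z^{\bar k_h}\to\bar z$ and the working sets of the remainder have a fixed union. By (17), both $z'$ and $\bar z$ belong to $F$.

Since $F$ is finite, for large $h$ each endpoint of a sweep gives an iterate with a unique nearest point in $F$. By (17), these nearest points form a walk from $z'$ to $\bar z$, with at least one arc, in the directed graph $(F,\mathcal A)$. A shortest walk of this kind has at most $|F|$ arcs. Replacing its arcs by chains gives an admissible chain from $z'$ to $\bar z$ with support $S$ and length at most $|F|(m_{\kappa-1}+1)$.

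The induction hypothesis applied to the remainder joins $\bar z$ to $z''$ by an admissible chain of length at most $m_{\kappa-1}$, with support contained in $S$. Concatenation completes the proof. ■

*Proof of Proposition 1:* Let $m^*=m_\kappa$, where $\kappa$ is the total number of blocks, and let $Y$ be the closure of $Y_{m^*}$. The number $m^*$ depends neither on $y$ nor on the sequence. By Lemma 4 and D1, the set $Y$ has the stated form.

Conditions 2 and 3 give

$$E(\lambda^{k+1},w^{k+1})\le E(\lambda^{k+1},w^k)\le E(\lambda^k,w^k).$$

All these points lie in a compact level set, and their values converge to a common limit. As in [1, Lemma 1], strong convexity in $\lambda$ gives

$$\tfrac{\tau_\lambda}2\|\lambda^{k+1}-\lambda^k\|^2\le E(\lambda^k,w^k)-E(\lambda^{k+1},w^k)+\|\nabla_{J^k}E(\lambda^{k+1},w^k)\|\,\|\lambda^{k+1}-\lambda^k\|.$$

The right-hand side tends to zero, so

$$\lambda^{k+1}-\lambda^k\to0. \tag{18}$$

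Suppose first that Condition 4 holds. Discard the iterations up to and including the first with $J^k=\mathcal O$. Set $\tilde\lambda^k=\lambda^{i+1}$, where $i<k$ is the latest index with $J^i=\mathcal O$. This index tends to infinity with $k$, and $\lambda^k$ is obtained from $\tilde\lambda^k$ by at most $M$ updates. Hence (18) implies $\tilde\lambda^k-\lambda^k\to0$. Define

$$z^{2k}=(\tilde\lambda^k,w^k),\qquad z^{2k+1}=(\tilde\lambda^{k+1},w^k).$$

Let $I^{2k+1}=L^k$. Let $I^{2k}=\mathcal O$ if $J^k=\mathcal O$, and $I^{2k}=\emptyset$ otherwise. Consecutive points agree outside the corresponding working set. Conditions 2 and 3, together with (18) and the uniform continuity of $E$ and $\nabla E$ on compact sets, give (16). We are therefore in case (a) of Lemma 5.

Let $z'$ and $z''$ be limit points of $\{(\lambda^k,w^k)\}$, possibly equal. They are also limit points of $\{z^k\}$. Choose $k_h\to\infty$ with $z^{k_h}\to z'$. By Conditions 1 and 4, we can choose $k_h'$ so large that every block is selected in $[k_h,k_h')$ and $z^{k_h'}\to z''$. Lemma 5 then joins $z'$ to $z''$ by a full regular chain of length at most $m^*$.

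By Lemma 2, there are at most $\nu(m^*)$ limit points. They have the same output weights, since $\lambda$ does not vary along a chain. This proves assertion 2).

If $y\notin Y$, the chain is constant. Hence $z'=z''$, and this point is stationary because the chain is full. A bounded sequence with only one limit point converges, which proves assertion 1).

Finally, suppose that (8) holds. Take $z^{2k}=(\lambda^k,w^k)$ and $z^{2k+1}=(\lambda^{k+1},w^k)$, with $I^{2k}=J^k$ and $I^{2k+1}=L^k$. Conditions 2 and 3 and (18) again give (16). By (8) and (18), we are in case (b) of Lemma 5. Using Condition 1 as above, any two limit points are joined by a constant full chain. They coincide and are stationary, which proves assertion 3). ■
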